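# The Price of Best Responses: The Exact Rate Exponent of NEXT on Convex Problems with Nonconvex Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEXT algorithm of Di Lorenzo and Scutari allows each agent to keep its own cost in its subproblem, rather than linearizing it. We show that doing so can slow the algorithm by a polynomial factor, even if all subproblems are solved exactly. We consider unconstrained problems with a smooth convex sum. Each local cost deviates from the mean cost by a function whose Hessian is Lipschitz and has norm at most $\delta$, and the proximal weight $\tau>\delta$ is fixed. Let $A[n]$ be one plus the sum of the first $n$ step-sizes. With linearized surrogates the optimality gap is $O(1/A[n])$, uniformly in the dimension. With best-response surrogates and an even number of agents, the supremum of the exponents $\gamma$ for which a uniform rate $O(A[n]^{-\gamma})$ holds is

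$$\gamma^\star=\frac{2\sqrt{1-(\delta/\tau)^2}}{2-(\delta/\tau)^2}<1 .$$

This holds for every network and every step-size sequence admitted by NEXT. The hard instances for horizon $N$ have dimension $O(\log\log A[N])$, and this order cannot be reduced. The lower bound also applies to exact DANE.

**Index Terms:** Distributed optimization, gradient tracking, lower bounds, successive convex approximation, time-varying directed graphs.

## I. Introduction

Consider $I$ agents that communicate over a time-varying digraph in order to solve

$$\min_{x\in\mathbb R^m}\;F(x)\triangleq\sum_{i=1}^I f_i(x),\tag{1}$$

where $f_i$ is smooth and known to agent $i$ alone. We study the case in which $F$ is convex while the $f_i$ need not be.

NEXT [1] addresses (1) by combining gradient tracking with successive convex approximation (SCA). Each agent minimizes a strongly convex surrogate of its own cost plus a linear estimate of the other costs, and the results are averaged over the network. Two basic surrogates are

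$$\widetilde f_i(x;x')=f_i(x')+\nabla f_i(x')^T(x-x')+\tfrac\tau2\|x-x'\|^2,\tag{2}$$

$$\widetilde f_i(x;x')=f_i(x)+\tfrac\tau2\|x-x'\|^2.\tag{3}$$

We call the resulting algorithms NEXT-L (linearization) and NEXT-BR (best response). Surrogate (3) is listed in [1, Sec. II-C] for convex $f_i$. The convergence theorem of [1] also covers it for nonconvex $f_i$, once $\tau$ exceeds their negative curvature.

That theorem is asymptotic, and it treats all surrogates alike. The motivation for SCA is that retaining more of $f_i$ should speed up convergence. One would therefore hope to strengthen the theorem, for convex $F$, so that every admissible surrogate has at least the guarantee of linearization. We prove that this is impossible and determine the loss.

**Related works:** Rates for NEXT-type schemes were established for SONATA, on nonconvex problems in [2] and on strongly convex ones in [3]. The latter work shows that local-cost surrogates can outperform linearization when the agents' Hessians are similar. The server-based counterpart of NEXT-BR is DANE [4], which has an $O(1/n)$ rate under similarity when the local costs are convex [5]. Exact worst-case rates of linearized gradient tracking on strongly convex classes are studied in [6]. The lower bounds of [7] cover accelerated methods as well. For smooth convex problems they decay like $1/n^2$, so they cannot separate (3) from (2). We are not aware of an earlier lower bound that decays more slowly than $1/A[n]$ for exact best responses in the convex setting.

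It is known that an average of inverse Hessians differs from the inverse of their average [4], [8]. We use this bias as a metric that changes from point to point. The standard Fejér analysis of variable metric methods restricts such changes [9], and nothing in NEXT enforces that restriction. Convex functions with prescribed descent trajectories are built in [10], [11], and long spirals under a cone condition appear in [12]. Our construction also borrows Nash's twist [13], random Fourier features [14], and Wells' extension theorem [15], [16].

**Contribution:** Under the assumptions of Sec. II, we prove three results.

1. For even $I$, NEXT-BR has no dimension-free rate with exponent above $\gamma^\star$. On the hard instances its iterates move polynomially far from the unique minimizer.
2. Every exponent below $\gamma^\star$ is attained. The exponent is $1$ for NEXT-L, and also for NEXT-BR when all $f_i$ are convex.
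3. A polynomial slowdown at iteration $N$ requires dimension $\Omega(\log\log A[N])$, which matches our instances.

The slowdown involves no noise, no inexact solves, and no unfavorable network. It comes from averaging the best responses of nonconvex costs.

Section II describes the mechanism informally and then states the rates. Section III treats the dimension and DANE, and Section IV concludes. All proofs are in the Appendix.

## II. The Rate of NEXT with Best Responses

Fix $0<\delta<\tau$, and define

$$a\triangleq\frac\delta\tau,\qquad \sigma\triangleq\sqrt{1-a^2},\qquad \gamma^\star\triangleq\frac{2\sigma}{1+\sigma^2}.\tag{4}$$

Let $h_i\triangleq f_i-F/I$, so that $\sum_ih_i=0$.

**Assumption A [On Problem (1)]:**

- **(A1)** $F$ is convex and coercive, and $\nabla F$ is bounded and $M$-Lipschitz.
- **(A2)** Each $h_i$ is $C^2$, $\|\nabla^2h_i\|\le\delta$, and $\nabla^2h_i$ is $M$-Lipschitz.
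- **(A3)** All agents start at a point $x^0$ with $\max_i\|\nabla h_i(x^0)\|\le M$ and $\|x^0-x^\star\|\le M$ for some minimizer $x^\star$.

We write $\mathcal P(\delta,M)$ for the class of such instances, in all dimensions. They satisfy the hypotheses of [1], and (3) is $(\tau-\delta)$-strongly convex on them.

**Assumption B [On the network and the step-size]:**

- **(B1)** The matrices $W[n]=(w_{ij}[n])$ are doubly stochastic with positive diagonal, and their nonzero entries are at least $\vartheta>0$. For some $B$, the union of their graphs over each window $[kB,(k+1)B)$ is strongly connected.
- **(B2)** $\alpha[n]\in(0,1]$, $\sum_n\alpha[n]=\infty$, and $\sum_n\alpha[n]^2<\infty$.

These are the conditions of [1, Th. 3]. Starting from $x_i[0]=x^0$ and $y_i[0]=\nabla f_i(x^0)$, NEXT performs

$$\begin{aligned}
\widetilde x_i[n]&=\arg\min_x\;\widetilde f_i(x;x_i[n])+\big(Iy_i[n]-\nabla f_i(x_i[n])\big)^Tx,\\
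x_i[n+1]&=\textstyle\sum_jw_{ij}[n]\big(x_j[n]+\alpha[n](\widetilde x_j[n]-x_j[n])\big),\\
y_i[n+1]&=\textstyle\sum_jw_{ij}[n]\,y_j[n]+\nabla f_i(x_i[n+1])-\nabla f_i(x_i[n]).
\end{aligned}\tag{5}$$

Let $\operatorname{avg}$ denote the mean over the agents, and set

$$\bar x[n]\triangleq\operatorname{avg}x_i[n],\qquad \Delta[n]\triangleq F(\bar x[n])-F(x^\star),\qquad A[n]\triangleq1+\sum_{l<n}\alpha[l].$$

A constant is *uniform* if it depends only on $I,\tau,\delta,M,B,\vartheta$, the step-size sequence, and the exponent $\gamma$ under discussion. It does not depend on the dimension, the horizon, or the instance.

### A. Development of the hard instance: A constructive approach

The following description is informal. Take $\tau=1$.

**Step 1 (averaging bends the gradient):** Let half of the agents have $h_i=\psi$ and the others $h_i=-\psi$, and put $S=\nabla^2\psi$. Near consensus, and where $F$ is nearly affine, the agents propose the displacements $-(\mathbf I\pm S)^{-1}\nabla F$. Their mean is $-(\mathbf I-S^2)^{-1}\nabla F$. By the Kantorovich inequality, the cosine of its angle with $-\nabla F$ is at least $\gamma^\star$, and equality is possible.

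**Step 2 (the bending can be prescribed):** We need a chosen value of $S^2$ all along a curve, although $S$ must be a Hessian. Add a coordinate $z$ and take $\psi=z\,\phi(x)$. At $z=0$, the $x$-block of $S^2$ is $\nabla\phi\nabla\phi^T$. Thus a condition on second derivatives becomes a condition on first derivatives. Letting $z$ be complex and winding $\phi$ around a small circle confines $\psi$ to a neighborhood of the curve.

**Step 3 (an outward spiral):** A bent gradient can decrease a convex function while moving away from its minimizer. We build a spiral on which the distance grows like $e^t$ and the gap decays like $e^{-pt}$. It needs cosine $p/(p+2)$ and is traversed in time $e^{(p+2)t}$. The rate exponent therefore equals the cosine.

### B. Main results

**Theorem 1 (lower bound).** *Let Assumption B hold, let $I$ be even, and let $\gamma\in(\gamma^\star,1)$. There exist $M=M(\tau,\delta,\gamma)$ and uniform constants $c,C>0$ with the following property. For every $N$, some instance in $\mathcal P(\delta,M)$ has dimension $m\le C\log\log(16A[N])$, has a unique minimizer, and makes NEXT-BR satisfy*

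$$\Delta[n]\ge c\,A[n]^{-\gamma},\qquad \|\bar x[n]-x^\star\|\ge c\,A[n]^{(1-\gamma)/2},\qquad 0\le n\le N.\tag{6}$$

*Both bounds also hold with any $x_i[n]$ in place of $\bar x[n]$.*

**Theorem 2 (matching upper bound).** *Let Assumption B hold, and let $M>0$ and $\gamma\in(0,\gamma^\star)$. There is a uniform $C$ such that NEXT-BR satisfies $\Delta[n]\le C\,A[n]^{-\gamma}$ for all $n$, on every instance in $\mathcal P(\delta,M)$.*

The next result shows that the slowdown needs both best responses and local nonconvexity.

**Proposition 3.** *Let Assumption B hold and let $M>0$. There is a uniform $C$ such that $\|\bar x[n]-x^\star\|\le C$ and $\Delta[n]\le C/A[n]$ for all $n$ in the following cases: (a) NEXT-L, on every instance in $\mathcal P(\delta,M)$; (b) NEXT-BR, on those instances in $\mathcal P(\delta,M)$ whose $f_i$ are all convex.*

**Proof.** See Appendices B and C. ∎

### C. On the choice of the free parameters

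**On the surrogate:** On the instances of Theorem 1, NEXT-L has gap $O(1/A[N])$ with the same $\tau$, network, and step-sizes. Keeping $f_i$ in the subproblem thus costs a factor of order at least $A[N]^{1-\gamma}$.

**On $\tau$:** For $\delta/\tau=0.5$, $0.9$, and $0.99$, the exponent $\gamma^\star$ is about $0.99$, $0.73$, and $0.28$. It tends to $0$ as $\tau\downarrow\delta$, so using barely enough regularization is costly. For small $a$ we have $1-\gamma^\star\sim a^4/8$. The loss is then small, but no fixed $\tau$ removes it.

**On $W[n]$ and $\alpha[n]$:** Neither affects the exponent. Theorem 1 applies to two agents that average exactly at every iteration.

## III. Dimension Threshold and Server-Based Schemes

On a fixed instance, coercivity bounds the iterates and Lemma 8 below gives $\Delta[n]=O(1/A[n])$, with a constant that is not uniform. Hence the instance in Theorem 1 must change with $N$. Its dimension must also grow.

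**Theorem 4.** *Let Assumption B hold, and let $M>0$ and $\gamma\in(0,1)$. There is a uniform $C$ such that NEXT-BR satisfies $\Delta[n]\le\exp(C^m)\,A[n]^{-\gamma}$ for all $n$, on every $m$-dimensional instance in $\mathcal P(\delta,M)$.*

**Proof.** See Appendix B. ∎

Suppose that $\Delta[N]\ge cA[N]^{-\gamma_0}$ for some $\gamma_0<1$. Theorem 4 with $\gamma\in(\gamma_0,1)$ gives $m=\Omega(\log\log A[N])$. The dimension in Theorem 1 is therefore optimal up to a constant factor.

The lower bound does not rely on gradient tracking or on small step-sizes. With local losses $\widehat f_i=F+h_i$, whose mean is $F$, exact DANE [4] is

$$\bar x[n+1]=\operatorname{avg}\;\arg\min_x\Big\{\widehat f_i(x)+\big(\nabla F(\bar x[n])-\nabla\widehat f_i(\bar x[n])\big)^Tx+\tfrac\tau2\|x-\bar x[n]\|^2\Big\}.$$

**Corollary 5.** *For even $I$ and $\gamma\in(\gamma^\star,1)$, the conclusion of Theorem 1 holds for the iterates $\bar x[n]$ of exact DANE, with $A[n]=n+1$.*

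**Proof.** See Appendix C. ∎

Thus convexity of the mean loss, together with similarity, does not give the iterates of DANE a dimension-free $O(1/n)$ guarantee.

## IV. Conclusions

Under Assumptions A and B, and for an even number of agents, replacing linearization by best responses lowers the dimension-free rate exponent of NEXT from $1$ to exactly $\gamma^\star$. The loss first appears in dimension $\Theta(\log\log A[N])$. The lower bound concerns the iterates themselves, with $\tau$ fixed. We have not determined the exponent for time-averaged outputs, for odd $I$, or with active constraints or regularizers.

## Appendix

### A. Notation and preliminary results

Dividing all costs by $\tau$ and adjusting $M$, we assume $\tau=1$ and $\delta=a$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive uniform constants that may change from line to line. We drop the index $[n]$ when it is clear. Let

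$$d_i\triangleq\widetilde x_i-x_i,\qquad \bar d\triangleq\operatorname{avg}d_i,\qquad g\triangleq\nabla F(\bar x),\qquad r\triangleq\|\bar x-x^\star\|.$$

Double stochasticity gives $\bar x[n+1]=\bar x[n]+\alpha[n]\bar d[n]$. For NEXT-L we have $d_i=-Iy_i$. For NEXT-BR,

$$d_i+\nabla f_i(x_i+d_i)-\nabla f_i(x_i)=-Iy_i.\tag{7}$$

The left side is Lipschitz and $(1-a)$-strongly monotone in $d_i$. Hence, for both algorithms,

$$\|d_i\|\le\frac{\|Iy_i\|}{1-a},\qquad (Iy_i)^Td_i\le-c\|Iy_i\|^2.\tag{8}$$

Lemmas 6–8 apply to both algorithms.

**Lemma 6.** *There are uniform $C_0$ and $\rho_1\in(0,1)$ such that $\|x_i-\bar x\|+\|Iy_i-g\|\le E[n]$ for all $i$ and $n$, where*

$$E[0]=C_0\max_i\|\nabla h_i(x^0)\|,\qquad E[n+1]=\rho_1E[n]+C_0\,\alpha[n]\max_i\|d_i[n]\|.\tag{9}$$

**Proof.** Under B1, $\|W[n]\cdots W[l]-\frac1I\mathbf 1\mathbf 1^T\|\le C\rho^{n-l+1}$ for some $\rho\in(0,1)$ [1, Lemma 6]. Stack the local variables into $x$ and $y$, and let $x_\perp,y_\perp$ be their deviations from the mean. Put $\pi[l]=\alpha[l]\max_i\|d_i[l]\|$. Unrolling (5) gives

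$$\|x_\perp[n]\|\le C\sum_{l<n}\rho^{n-l}\pi[l],$$

$$\|y_\perp[n]\|\le C\rho^n\|y_\perp[0]\|+C\sum_{l<n}\rho^{n-l}\|x[l+1]-x[l]\|.$$

Since $\|x[l+1]-x[l]\|\le2\|x_\perp[l]\|+C\pi[l]$, the last sum is at most $C\sum_{l<n}(n-l)\rho^{n-l}\pi[l]$. Also $y_\perp[0]=(\nabla h_i(x^0))_i$, and $\sum_iy_i=\sum_i\nabla f_i(x_i)=g+O(\|x_\perp\|)$. Any $\rho_1\in(\rho,1)$ now gives the claim. ∎

For NEXT-BR, replace $x_i$ by $\bar x$ and $Iy_i$ by $g$ in (7), and expand $\nabla h_i$. This yields

$$(\mathbf I+S_i)d_i=-g_i+O(E+\|d_i\|^2),\tag{10}$$

where $S_i\triangleq\nabla^2h_i(\bar x)$ and $g_i\triangleq(1-\frac1I)g+\frac1I\nabla F(\bar x+d_i)$.

**Lemma 7.** *There are uniform $c_1,C_1>0$ and $\rho_2\in(0,1)$ with the following property. For each small $\eta>0$ there is $C_\eta$, depending only on $\eta$ and uniform constants, such that every run has an index $n_1\le\infty$ satisfying:*

*(a) for $n\le n_1$, we have $r\le C_\eta$ and $\|g\|+E\le C_\eta\rho_2^n$;*

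*(b) for $n\ge n_1$, we have $\alpha\le\eta$, $E\le\eta\|g\|$, $\|d_i\|\le C_1\|g\|$, $g^T\bar d\le-2c_1\|g\|^2$, and $\Delta[n+1]\le\Delta-c_1\alpha\|g\|^2$.*

**Proof.** By (8), $\|d_i\|\le(\|g\|+E)/(1-a)$. So $\|g\|+E$, which is bounded initially, grows by at most a constant factor per step. Choose $n_0$ with $\alpha[n]\le\eta^2$ for $n\ge n_0$. Let $n_1$ be the first $n\ge n_0$ with $E\le\eta\|g\|$.

For $n_0\le n<n_1$, both $\|g\|$ and $\|d_i\|$ are at most $CE/\eta$. Then (9) gives $E[n+1]\le(\rho_1+C\eta)E\le\rho_2E$, with $\rho_2=(1+\rho_1)/2$. The displacements are therefore summable, and (a) follows.

Suppose that $n\ge n_0$ and $E\le\eta\|g\|$. Then $\|d_i\|\le C_1\|g\|$, and

$$E[n+1]\le(\rho_1\eta+C\eta^2)\|g\|,\qquad \|g[n+1]\|\ge(1-C\eta^2)\|g\|.$$

Hence the inequality $E\le\eta\|g\|$ persists. By (8), $g^Td_i\le-c\|Iy_i\|^2+\eta C_1\|g\|^2\le-2c_1\|g\|^2$. The descent lemma completes (b). ∎

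If $\Delta[n]=0$ for some $n\ge n_1$, then $g=0$ and the run stays at that minimizer. We disregard this trivial case.

**Lemma 8.** *Fix $\eta$ in Lemma 7, and let $\gamma\in(0,1]$ and $Q\ge1$. If $\Delta^{1-\gamma}r^{2\gamma}\le Q$ for all $n\ge n_1$, then $\Delta[n]\le CQA[n]^{-\gamma}$ for all $n$, where $C$ may depend on $\eta$.*

**Proof.** Convexity gives $\Delta\le\|g\|r$. For $n\le n_1$ this is $O(\rho_2^n)$, so $\Delta^{-1/\gamma}\ge c(n+1)\ge cA[n]$. For $n\ge n_1$,

$$\Delta[n+1]\le\Delta-c_1\alpha\Delta^2/r^2\le\Delta-c_1\alpha Q^{-1/\gamma}\Delta^{1+1/\gamma}.$$

By convexity of $s\mapsto s^{-1/\gamma}$, the quantity $\Delta^{-1/\gamma}$ increases by at least $c_1\alpha Q^{-1/\gamma}$ in this step. Summing proves the claim. ∎

The next inequality determines the exponent. Let $p^\star\triangleq4\sigma/(1-\sigma)^2$, so that $\gamma^\star=p^\star/(p^\star+2)$.

**Lemma 9.** *Let the $S_i$ be symmetric, with $\|S_i\|\le a$ and $\sum_iS_i=0$. For arbitrary vectors $d_i$, put*

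$$v_i=-(\mathbf I+S_i)d_i,\qquad \bar v=\operatorname{avg}v_i,\qquad \mathcal E=-\operatorname{avg}v_i^Td_i,\qquad \mathcal C=\operatorname{avg}v_i^T(d_i-\bar d).$$

*Then every unit vector $u$ satisfies*

$$(u^T\bar v)(u^T\bar d)\le\frac{\mathcal E}{p^\star}-\frac{1-\sigma}2\,\mathcal C.$$

**Proof.** Let $d_i'=d_i-\bar d$ and $V=\operatorname{avg}d_i'^T(\mathbf I+S_i)d_i'$. Put

$$w=\bar d+\bar v=-\operatorname{avg}(S_i+a^2\mathbf I)d_i'.$$

For $|s|\le a$ we have $(s+a^2)^2/(1+s)\le a^2(1+s)$. By the Cauchy–Schwarz inequality,

$$\|w\|^4\le V\operatorname{avg}w^T(S_i+a^2\mathbf I)^2(\mathbf I+S_i)^{-1}w\le a^2V\|w\|^2.$$

Thus $Z\triangleq V-\|w\|^2$ satisfies $\sigma^2\|w\|^2\le(1-\sigma^2)Z$.

Expanding the definitions gives $\mathcal E=\|\bar v\|^2+Z$ and $\mathcal C=w^T\bar d-V$. The latter implies $\bar v^Tw=-Z-\mathcal C$. Therefore

$$\begin{aligned}
4\sigma(u^T\bar v)(u^T\bar d)&\le\|\bar v+\sigma\bar d\|^2=\|(1-\sigma)\bar v+\sigma w\|^2\\
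&\le(1-\sigma)^2\|\bar v\|^2-2\sigma(1-\sigma)(Z+\mathcal C)+(1-\sigma^2)Z\\
&=(1-\sigma)^2\mathcal E-2\sigma(1-\sigma)\mathcal C.\qquad∎
\end{aligned}$$

We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm j=\sqrt{-1}$. We use the following theorem of Wells [15]; see also [16, Th. 3.4]. Suppose that values $f(x)$ and vectors $G(x)$ on a subset of a Euclidean space satisfy

$$f(x')-f(x)-\tfrac12\big(G(x)+G(x')\big)^T(x'-x)\le\tfrac\Lambda4\|x'-x\|^2-\tfrac1{4\Lambda}\|G(x')-G(x)\|^2\tag{11}$$

for all pairs $x,x'$ in the subset. Then $f$ extends to the whole space with a $\Lambda$-Lipschitz gradient that equals $G$ on the subset.

**Lemma 10.** *For each $\Lambda_0>1$ there is a smooth $\Psi:\mathbb R\times\mathbb C\to\mathbb R$, bounded together with its first three derivatives, such that $\|\nabla^2\Psi\|\le\Lambda_0$, $\Psi(s,z)=\langle z,e^{\mathrm js}\rangle$ for small $|z|$, and $\Psi=0$ for large $|z|$.*

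**Proof.** Take the values and gradients of $\langle z,e^{\mathrm js}\rangle$ on $\{|z|\le2z_0\}$, and zero data on $\{|z|\ge z_1\}$.

On the first set the gradient is $(1+2z_0)$-Lipschitz. For two points $(s,z)$ and $(s',z')$ of this set, the left side of (11) equals

$$\tfrac12\big\langle z,\,e^{\mathrm js'}-e^{\mathrm js}-\mathrm je^{\mathrm js}(s'-s)\big\rangle+\tfrac12\big\langle z',\,e^{\mathrm js'}-e^{\mathrm js}-\mathrm je^{\mathrm js'}(s'-s)\big\rangle,$$

which is at most $z_0(s'-s)^2$. So (11) holds there with $\Lambda=1+6z_0$. For pairs with one point in each set, (11) holds if $z_1$ is large, because the data are bounded.

The extension has a Lipschitz gradient and vanishes for $|z|\ge z_1$, so it and its gradient are bounded. Convolve it with a radial mollifier of radius $z_0$. On $\{|z|\le z_0\}$ this multiplies the function by a constant in $[\cos z_0,1]$. Divide by that constant, and take $z_0$ so small that $(1+6z_0)/\cos z_0\le\Lambda_0$. ∎

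### B. Proofs of the upper bounds

Let $u\triangleq(\bar x-x^\star)/r$. Given $P>0$, call a step $n\ge n_1$ *$P$-steep* if

$$\|g\|\,r\ge K\Delta,\qquad K\triangleq PC_1/c_1.$$

By Lemma 7(b), any step $n\ge n_1$ lowers $\log\Delta$ by at least $c_1\alpha\|g\|^2/\Delta$ and raises $\log r$ by at most $C_1\alpha\|g\|/r$. Hence a $P$-steep step does not increase $\Delta r^P$. Note also that $\Delta$ is bounded by Lemma 7, and so is $\|g\|\le\sqrt{2M\Delta}$.

**Proof of Theorem 2.** Let $p=2\gamma/(1-\gamma)<p^\star$. By Lemma 8, it suffices to bound $\Delta r^p$ for $n\ge n_1$.

Consider a step that is not $p$-steep and has $r\ge R$. Since $\|g\|<K\Delta/r$, we can choose $R\ge1$, depending on $\eta$, so that $\|g\|\le\eta$. In the notation of Lemma 9, (10) then reads $v_i=g_i+O(\eta\|g\|)$. In this proof, the constants in $O(\cdot)$ do not depend on $\eta$.

Monotonicity of $\nabla F$ gives $\operatorname{avg}g_i^T(d_i-\bar d)\ge0$ and $(g_i-g)^Td_i\ge0$. Consequently,

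$$\mathcal C\ge-O(\eta\|g\|^2),\qquad \mathcal E\le-g^T\bar d+O(\eta\|g\|^2).$$

Convexity and smoothness give $\nabla F(\bar x+d_i)^T(\bar x-x^\star)\ge\Delta-\frac M2\|d_i\|^2$. Thus $u^T\bar v\ge\Delta/r-O(\eta\|g\|)$. If $u^T\bar d\ge0$, Lemma 9 yields

$$\frac\Delta r\,u^T\bar d\le-\frac{g^T\bar d}{p^\star}+O(\eta\|g\|^2).\tag{12}$$

If $u^T\bar d<0$, then (12) is immediate.

The step changes $\log(\Delta r^p)$ by at most

$$\frac{\alpha g^T\bar d+\frac M2\alpha^2\|\bar d\|^2}{\Delta}+p\Big(\frac{\alpha u^T\bar d}{r}+\frac{\alpha^2\|\bar d\|^2}{2r^2}\Big)\le\frac\alpha\Delta\Big[\Big(1-\frac p{p^\star}\Big)g^T\bar d+O(\eta\|g\|^2)\Big].$$

Here we used (12), $\alpha\le\eta$, and $\Delta\le Mr^2/2$. Since $g^T\bar d\le-2c_1\|g\|^2$, the bracket is negative for a small uniform $\eta$.

So $\Delta r^p$ can increase only in steps that start with $r<R$. After such a step, both $r$ and $\Delta$ are uniformly bounded. ∎

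**Proof of Proposition 3.** By Lemma 7, the $d_i$ are bounded and $\sum\alpha\|g\|^2\le C$. From (9) and B2 we get $\sum E^2\le C$, and hence $\sum\alpha E\le C$.

Let $d_i^0$ be the displacement computed with $x_i=\bar x$ and $Iy_i=g$. Strong monotonicity gives $\|d_i-d_i^0\|\le CE$.

In case (a), $(\bar x-x^\star)^Td_i^0=-(\bar x-x^\star)^Tg\le0$.

In case (b), let $F_i$ be obtained from $F$ by linearizing every $f_j$, $j\ne i$, at $\bar x$. It is a convex minorant of $F$, tangent at $\bar x$, and $d_i^0=-\nabla F_i(\bar x+d_i^0)$. Thus

$$(\bar x-x^\star)^Td_i^0\le F_i(x^\star)-F_i(\bar x+d_i^0)\le-g^Td_i^0\le C\|g\|^2.$$

In both cases,

$$r[n+1]^2\le r^2+C\alpha\big(E(1+r^2)+\|g\|^2+E^2\big).$$

It follows that $r\le C$. Now apply Lemma 8 with $\gamma=1$. ∎

**Proof of Theorem 4.** Let $p=2\gamma/(1-\gamma)$, and use $3p$-steep steps, with their constant $K$. Since $\|g\|\le Mr$, for small $\eta$ each step after $n_1$ changes $r$ by a factor in $[1/2,2]$.

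Fix $N\ge n_1$, and put $R_k=8^kC_\eta$. Let $J$ be the number of $k\ge0$ with $2R_k\le r[N]$, so that $r[N]<2R_J$. For $k<J$, let $n_k^+$ be the first time after $n_1$ at which $r\ge2R_k$. Let $n_k^-\ge n_1$ be the last earlier time at which $r\le R_k$. The intervals $[n_k^-,n_k^+)$ are disjoint and ordered by $k$, and $R_k/2\le r\le2R_k$ on the $k$-th one.

If all steps of an interval are steep, then $\Delta$ is multiplied by at most $8^{-p}$ across it. From each remaining interval, select one step that is not steep.

Let $n<n'$ be two selected steps. Then $r[n']\ge2r[n]$ and $\Delta[n']\le\Delta[n]$. By convexity, the gap at the point $x^\star+r[n]u[n']$ is at most $\Delta[n]/2$. The gradient inequality at $\bar x[n]$ now gives

$$\Delta[n]/2\le\|g[n]\|\,r[n]\,\|u[n']-u[n]\|\le K\Delta[n]\,\|u[n']-u[n]\|.$$

The selected unit vectors are thus $1/(2K)$-separated, so there are at most $(1+4K)^m$ of them. It follows that

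$$\Delta[N]\,r[N]^p\le C\,8^{\,p(1+4K)^m}.$$

Lemma 8 completes the proof. ∎

### C. Proofs of Theorem 1 and Corollary 5

Let $p=2\gamma/(1-\gamma)$ and $q=p+1$. The instance depends on a length $T\ge1$, chosen at the end. All constants are independent of $T$ and of the dimension, except for $\varsigma$ in Step 3. The main parameters are fixed in the order

$$\theta_1,\ \theta_2,\ \iota,\ \Omega,\ \varrho,\ \eta,\ \varepsilon .$$

Each is taken small enough in terms of its predecessors, except for $\Omega$, which is taken large. Only $\eta$ and $\varepsilon$ depend on the network and the step-sizes.

**Step 1 (the spiral).** Let $\kappa_0(\lambda)=e^{-q\lambda^2/2}$. We claim that there are $k\le C\log(2+T)$ frequencies $\omega_1,\dots,\omega_k$, bounded independently of $T$, such that $\kappa(\lambda)=\frac1k\sum_l\cos(\omega_l\lambda)$ satisfies

$$|\kappa^{(j)}(\lambda)-\kappa_0^{(j)}(\lambda)|\le\theta_2,\qquad 0\le j\le3,\quad|\lambda|\le T+2.\tag{13}$$

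Draw the frequencies independently from $\mathcal N(0,q)$ conditioned on a large bounded interval. By dominated convergence, the expectation of $\kappa^{(j)}$ is uniformly within $\theta_2/3$ of $\kappa_0^{(j)}$. These functions are bounded and Lipschitz, with constants independent of $T$. Hoeffding's inequality and a union bound over a grid of $O(T)$ points prove the claim.

We work in $\mathbb C^k\times\mathbb R\times\mathbb C$, so $m=2k+3$, and we denote the last block by $z$. For $t\in\mathbb R$, let $U(t)=k^{-1/2}(e^{\mathrm j\omega_lt})_{l\le k}$ and

$$X(t)=e^t\big(U(t),\theta_1,0\big),\qquad b(t)=e^{-qt}\big(U(t)-\beta\dot U(t),-\theta_1,0\big).$$

For each fixed $j$, the $j$-th derivatives of $X$ and $b$ are $O(e^t)$ and $O(e^{-qt})$. Since $\langle U(s),U(t)\rangle=\kappa(t-s)$, we have

$$b(s)^TX(t)-\theta_2e^{-ps}=e^{-pt}\varphi(t-s),$$

where

$$\varphi(\lambda)\triangleq e^{q\lambda}\big(\kappa(\lambda)+\beta\kappa'(\lambda)-\theta_1^2\big)-\theta_2e^{p\lambda}.$$

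Choose $\beta$ so that $\varphi'(0)=0$. By (13), $\beta=1-\theta_1^2+O(\theta_2)$.

Write $\widehat\lambda=\min(1,|\lambda|)$. We claim that, for some $\mu>0$,

$$\varphi(0)-\varphi(\lambda)\ge\mu\,\widehat\lambda^2(1+e^{q\lambda}),\qquad|\lambda|\le T+2.\tag{14}$$

With $\kappa=\kappa_0$, $\theta_2=0$, and $\beta=1-\theta_1^2$, the function $\varphi$ becomes

$$\varphi_0=(1-\theta_1^2)\,\kappa_0\,e^{q\lambda}(1-q\lambda)-\theta_1^2e^{q\lambda}(1-\kappa_0).$$

Since $e^{q\lambda}(1-q\lambda)\le1$ and $\theta_1^2\le1/2$, we get

$$\varphi_0(0)-\varphi_0(\lambda)\ge\theta_1^2(1-\kappa_0)(1+e^{q\lambda}).$$

The function $\varphi-\varphi(0)-\varphi_0+\varphi_0(0)$ vanishes at $0$ together with its derivative. By (13), it is $O(\theta_2)\widehat\lambda^2(1+e^{q\lambda})$, with a constant depending only on $q$. This proves (14) for small $\theta_2$.

**Step 2 (the required bending).** Let $v(t)=\dot X/\|\dot X\|$ and $\nu(t)=-b/\|b\|$. We have $\|U\|=1$, $\langle U,\dot U\rangle=0$, and $\|\dot U\|^2=q+O(\theta_2)$. Hence $\chi\triangleq v^T\nu$ does not depend on $t$, and it tends to $(q-1)/(q+1)=\gamma$ as $\theta_1,\theta_2\to0$. We may therefore assume $\chi>\gamma^\star$.

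Set $\xi(t)=(v-\sigma\nu)/\sqrt{1-\sigma\chi}$. Then

$$(\mathbf I-\xi\xi^T)v=\sigma\nu,\qquad a_0^2\triangleq\|\xi\|^2=\frac{1-2\sigma\chi+\sigma^2}{1-\sigma\chi}<a^2.\tag{15}$$

The last inequality is equivalent to $\chi>2\sigma/(1+\sigma^2)$.

**Step 3 (the convex sum).** Let $\Pi_s=\mathbf I-v(s)v(s)^T$, and define the convex functions

$$\ell_s(x)=b(s)^Tx-\theta_2e^{-ps}+\iota e^{-qs}\|\Pi_s(x-X(s))\|,$$

$$\Phi(x)=\max\Big\{\varsigma\|x\|,\ \max_{-2\le s\le T+1}\ell_s(x)\Big\}.$$

The last term of $\ell_s$ creates a groove along the spiral, which will keep the iterates near it. The number $\varsigma\in(0,1)$ is so small that $\varsigma\|x\|<e^{-pt}/4$ whenever $t\in[-1,T]$ and $\|x-X(t)\|\le1$.

Take $\iota\le(1-a)/4$ small enough that all $\ell_s(0)\le0$. Then $\Phi$ is $C$-Lipschitz and coercive. Its unique minimizer is $0$, and $\Phi(0)=0$.

Let $x=X(t)+w$, with $t\in[-1,T]$ and $\|w\|\le3\varrho$. We claim that $\Phi(x)\ge e^{-pt}/4$, and that every element of $\partial\Phi(x)$ has the form

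$$b(t)+e^{-qt}\big(\iota\,\mathsf s+O(\varrho)\big),\qquad\|\mathsf s\|\le1.\tag{16}$$

Moreover, one may take $\mathsf s=\Pi_tw/\|\Pi_tw\|$ if $\|\Pi_tw\|\ge\varrho/2$.

First, $\ell_t(x)\ge e^{-pt}\varphi(0)-C\varrho e^{-qt}\ge e^{-pt}/4$. This proves the bound on $\Phi$ and shows that the term $\varsigma\|x\|$ is inactive.

Next, put $\lambda=t-s$ and $H=e^{-pt}(1+e^{q\lambda})$. Taylor's formula for $|\lambda|\le1$, and the triangle inequality for $|\lambda|>1$, give

$$\|b(s)-b(t)\|+\|e^{-qs}\Pi_s-e^{-qt}\Pi_t\|\le C\widehat\lambda e^{-t}H,$$

$$e^{-qs}\|\Pi_s(X(t)-X(s))\|\le C\widehat\lambda^2H.$$

Together with (14), these bounds yield

$$\ell_s(x)-\ell_t(x)\le H\big[-(\mu-C\iota)\widehat\lambda^2+C\varrho e^{-t}\widehat\lambda\big].$$

We take $C\iota\le\mu/2$. Every active index $s$ then satisfies $|s-t|\le C\varrho e^{-t}$, and consequently $\Pi_s(x-X(s))=\Pi_tw+O(\varrho^2)$. Since $\partial\Phi(x)$ is the convex hull of the active sets $\partial\ell_s(x)$, (16) follows.

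Finally, define

$$F(x)=\min_{x'}\;\varepsilon\Phi(x')+\tfrac12\|x-x'\|^2.$$

This function is convex and coercive, with unique minimizer $x^\star=0$ and $F(0)=0$. Its gradient is $1$-Lipschitz and bounded by $C\varepsilon$. The minimizing point $x'$ satisfies

$$\|x'-x\|\le C\varepsilon,\qquad\nabla F(x)\in\varepsilon\,\partial\Phi(x'),\qquad F(x)\ge\varepsilon\Phi(x').\tag{17}$$

**Step 4 (the local costs).** Consider the tube $\bigcup_t\{x:\|x-X(t)\|<\varrho_0e^t\}$, for a small constant $\varrho_0$. Each point $x$ of it has a unique nearest point $X(t(x))$ on the spiral. Indeed, the bound $\|X(s)-X(t)\|\ge|e^s-e^t|$ confines the candidates to a short interval, on which $s\mapsto\|x-X(s)\|^2$ is strictly convex. By the implicit function theorem,

$$\nabla t=\frac{\dot X}{\|\dot X\|^2-(x-X)^T\ddot X},\qquad\|D^jt\|\le Ce^{-jt}\quad(1\le j\le3).\tag{18}$$

The number $c_2=e^{-t}\xi(t)^T\dot X(t)$ does not depend on $t$. With $t=t(x)$, define

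$$\Theta(x)=a_0^{-1}\big[c_2t+e^{-t}\xi(t)^T(x-X(t))\big].$$

Neither $t(x)$ nor $\Theta(x)$ depends on $z$. On the spiral, $e^t\nabla\Theta=\xi/a_0$, which is a unit vector.

Choose $\Lambda_0>1$ with $a_0\Lambda_0^3<a$, and shrink $\varrho_0$ so that $\|e^t\nabla\Theta\|\le\Lambda_0$ in the tube. Let $\Xi\in[0,1]$ be a smooth cutoff that depends only on $t$ and $e^{-2t}\|x-X(t)\|^2$. It is supported inside the part of the tube where $t\ge-2$, and equals $1$ at $X(t)$ for $t\ge-1$. The derivatives of $\Theta$ and $\Xi$ obey the same bounds as those of $t$ in (18).

With $\Psi$ from Lemma 10, set

$$\psi(x)=a_0\Omega^{-2}e^{2t}\,\Xi(x)\,\Psi\big(\Omega\Theta(x),\,\Omega e^{-t}z\big),$$

extended by zero outside the tube.

Let $\mathcal J$ be the linear map $x'\mapsto(e^t\nabla\Theta^Tx',z')$, where $z'$ is the last block of $x'$. Its norm is at most $\Lambda_0$. On the support of $\psi$, the quantity $\Omega e^{-t}|z|$ is bounded. There, the argument of $\Psi$ has differential $\Omega e^{-t}(\mathcal J+O(1/\Omega))$, and its $j$-th differential is $O(\Omega e^{-jt})$. The chain rule gives

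$$\nabla^2\psi=a_0\,\Xi\,\mathcal J^T(\nabla^2\Psi)\mathcal J+O(1/\Omega),\qquad\|D^3\psi\|\le C\Omega .$$

Hence $\|\nabla^2\psi\|\le a$ everywhere, for large $\Omega$.

At $z=0$, the only nonzero second derivative of $\Psi$ is $\partial_s\partial_z\Psi=\mathrm je^{\mathrm js}$. So, for $t\ge-1$,

$$\nabla^2\psi(X(t))=S(t)+O(1/\Omega),\qquad S(t)\triangleq\xi\zeta^T+\zeta\xi^T,\tag{19}$$

where $\zeta=\zeta(t)$ is a unit vector in the $z$-plane. It is orthogonal to $\xi$ and $v$, so $S(t)^2=\xi\xi^T+a_0^2\zeta\zeta^T$. Since $I$ is even, (15) gives

$$\operatorname{avg}\big(\mathbf I+(-1)^iS(t)\big)^{-1}=(\mathbf I-S(t)^2)^{-1}\succeq\mathbf I,\qquad(\mathbf I-S(t)^2)^{-1}\nu=v/\sigma.\tag{20}$$

The instance is

$$x^0=X(0),\qquad f_i(x)=F(x)/I+(-1)^i\big(\psi(x)-\nabla\psi(x^0)^Tx\big).$$

It belongs to $\mathcal P(a,M)$ with $M=\max(2,C\Omega)$, and it has $E[0]=0$.

**Step 5 (NEXT-BR follows the spiral).** Define

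$$t[n]=t(\bar x[n]),\qquad w[n]=\bar x[n]-X(t[n]),\qquad\Gamma[n]=\varepsilon e^{-qt[n]}.$$

Note that $w[n]$ is orthogonal to $v(t[n])$.

Since $\|\nabla F\|\le C\varepsilon$, relations (8) and (9) give $E[n+1]\le(\rho_1+C\alpha)E+C\alpha\varepsilon$. Therefore $E[n]/\varepsilon$ is bounded by a sequence that tends to zero and does not depend on $\varepsilon$ or $T$. Choose $n_0$, independently of $\varepsilon$ and $T$, such that $E[n_0]\le\eta\varepsilon/2$ and $\alpha[n]\le\eta^2$ for $n\ge n_0$.

Up to time $n_0$, all iterates stay within $O(\varepsilon)$ of $x^0$. For small $\varepsilon$, the conditions

$$t[n]\ge-1,\qquad\|w[n]\|\le2\varrho,\qquad E[n]\le\eta\,\Gamma[n]\tag{21}$$

thus hold at $n=n_0$. We show that they pass from $n$ to $n+1$ whenever $t[n]\le T$.

By (8), $\|d_i\|\le C\varepsilon$. Hence (16) and (17) apply at $\bar x$ and at $\bar x+d_i$. They give $\|g\|\le C\Gamma$, hence $\|d_i\|\le C\Gamma$, and

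$$g_i=\varepsilon b(t)+\Gamma\big(\iota\,\mathsf s_i+O(\varrho)\big),\qquad\|\mathsf s_i\|\le1.$$

If $\|w\|\ge\varrho$, then $\mathsf s_i=\widehat w+O(\varepsilon/\varrho)$, where $\widehat w=w/\|w\|$.

Insert this into (10), and use (19) and (20). We obtain

$$\bar d/\Gamma=c_3v-\iota\operatorname{avg}\big(\mathbf I+(-1)^iS(t)\big)^{-1}\mathsf s_i+\mathcal R,\tag{22}$$

where $c_3=e^{qt}\|b(t)\|/\sigma\ge1$ is a constant. The remainder satisfies

$$\|\mathcal R\|\le C(1/\Omega+\Omega\varrho)+C'(\eta+\varepsilon).$$

Here $C$ is independent of $\Omega$, and $C'$ is independent of $\eta$ and $\varepsilon$. Our order of choices makes $\|\mathcal R\|\le\iota/4$. We now check the three conditions in (21).

*Forward motion.* By (22) and $\iota\le(1-a)/4$, we have $v^T\bar d\ge\Gamma/2$. The step has length $O(\varepsilon)$, so (18) gives

$$c\,\alpha\varepsilon e^{-(p+2)t[n]}\le t[n+1]-t[n]\le C\alpha\varepsilon e^{-(p+2)t[n]}.\tag{23}$$

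*Distance to the spiral.* If $\|w\|<\varrho$, then $\|w[n+1]\|\le\varrho+C\varepsilon\le2\varrho$. If $\|w\|\ge\varrho$, then (20), (22), and $\widehat w\perp v$ give $\widehat w^T\bar d\le-\iota\Gamma/2$. Along the step, the gradient of the distance to the spiral is $\widehat w+O(\varepsilon/\varrho)$. Hence the distance decreases.

*Tracking error.* By (9), $E[n+1]\le(\rho_1\eta+C\eta^2)\Gamma[n]$. By (23), $\Gamma[n+1]\ge(1-C\varepsilon)\Gamma[n]$. Thus $E[n+1]\le\eta\Gamma[n+1]$.

This completes the induction.

**Step 6 (the rate).** By (23), each step increases $e^{(p+2)t[n]}$ by an amount between $c\varepsilon\alpha[n]$ and $C\varepsilon\alpha[n]$. Now $\varepsilon$ and $n_0$ are fixed uniform constants. Therefore

$$cA[n]\le e^{(p+2)t[n]}\le C_2A[n],$$

up to and including the first index at which $t[n]>T$. We may assume $C_2\ge3$, and $C_2$ does not depend on $T$.

Choose $T=\log(C_2A[N])$. Then $t[n]\le T$ for all $n\le N$, and $m=2k+3\le C\log\log(16A[N])$. By Step 3 and (17),

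$$\Delta[n]\ge\tfrac\varepsilon4e^{-pt[n]}\ge cA[n]^{-p/(p+2)},\qquad\|\bar x[n]\|\ge\tfrac12e^{t[n]}\ge cA[n]^{1/(p+2)}.$$

Since $p/(p+2)=\gamma$ and $1/(p+2)=(1-\gamma)/2$, this is (6). Each $x_i[n]$ lies within $O(\varepsilon)$ of $\bar x[n]$, so the same estimates apply to it. Theorem 1 follows. ∎

**Proof of Corollary 5.** Use the same $F$ and $h_i$. DANE satisfies $\|d_i\|\le\|g\|/(1-a)$. It also satisfies (10), with $E=0$ and $g_i=\nabla F(\bar x+d_i)$. In Step 5, the smallness of $\alpha[n]$ served only to control $E$. Steps 5 and 6 therefore apply with $\alpha[n]=1$ and $n_0=0$. ∎
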